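# A Short Proof of the Regret Bounds for Combinatorial Partial Monitoring with Linear Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial partial monitoring game, a player chooses from a large finite set of actions and observes only a linear image of each random outcome. Lin et al. (2014) gave two regret bounds for their Global Confidence Bound (GCB) algorithm, assuming that a global observer set exists and that expected rewards are Lipschitz functions of the mean outcome. The regret is $O(T^{2/3}\log T)$ for every outcome distribution, and $O(\log T)$ when the optimal action is unique. We give a short, self-contained proof of both bounds, for the same algorithm and under the same assumptions, with constants no larger than the published ones. The proof uses one elementary moment estimate and one definition of a bad time. It also shows that the logarithm of the number of actions can be replaced by a constant, both in the algorithm and in the bounds.

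## 1. Introduction

An online learner must decide when it has gathered enough information to act on it. In partial monitoring this decision is costly, because the informative actions may be far from optimal. Lin et al. (2014) studied a version of the problem with exponentially many actions, continuous outcomes and possibly nonlinear rewards. Their algorithm GCB explores with a small set of observer actions. It exploits when the empirically best action has a clear lead, or when the number of exploration rounds exceeds a time-dependent cap.

Their main result is a pair of regret bounds for GCB, one distribution-independent and one distribution-dependent. The apparent difficulty is that both the number of samples and the decision to exploit depend on the estimation error.

In this paper, we handle this dependence with two observations. First, call a time *bad* if the estimation error exceeds the algorithm's own threshold at some possible sample size. The expected number of bad times over the entire game is less than one, and at all other times two deterministic inequalities control the algorithm. Second, the exploration counter passes its cap by at most one. Whenever the cap is exceeded, the sample size is therefore a known, nonrandom number, and a variance computation bounds the regret of that step.

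Our contributions are the following, all under the assumptions of Lin et al., recalled in Section 3.1. (a) We prove both bounds without any external concentration theorem, stopping-time argument or union bound over actions. (b) We recover every published constant and reduce several, for example 941 to 118. (c) We show that GCB with frequency function $\ln(4t)$ satisfies bounds of the same form with no term in the number of actions. As in the original, the logarithmic bounds require a unique optimal action.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes GCB and states the bounds. Section 5 specializes them to crowdsourcing, and Section 6 lists open questions. The complete proof is in Appendix A.

## 2. Related Work

The model, the algorithm and the two bounds are due to Lin et al. (2014). To our knowledge, their supplementary material contains the only earlier proof of these bounds for GCB. We had access only to the opening of that supplement, so we make no line-by-line comparison with it and claim no priority for individual steps. Charging regret to failures of a confidence interval is a standard method (Auer et al., 2002), which Bartók et al. (2012) used in finite partial monitoring.

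The closest later work is by Chaudhuri & Tewari (2016), who analyze different algorithms in the same model. Their PEGE2 combines gap estimation with phased exploration. It has $O(\log T)$ regret under a unique optimal action and $O(T^{2/3}\log T)$ regret in general, with no dependence on the number of actions, but it needs the horizon in advance. Their analysis invokes the vector martingale inequality of Hayes (2005). Like them, we control all rewards at once through the Euclidean error of the estimated mean. Du et al. (2021) adapt GCB to pure exploration, and Kirschner et al. (2020) treat linear rewards by information directed sampling.

A separate line of work concerns dimension-free tail bounds (Pinelis, 1994; Hayes, 2005; Juškevičius & Šileikis, 2026). We need only a weaker estimate, which we prove directly. Its potential $\exp(\|S_k\|^2/2k)$ is not new. It is a form of the normal-mixture martingale (Robbins, 1970), and McMahan & Orabona (2014) use potentials of this type in Hilbert spaces. The chord bound in its proof is from Hoeffding (1963).

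## 3. Model and Definitions

The action set $\mathcal X$ is finite. We take $|\mathcal X|\ge2$, since otherwise there is no regret. At each step the environment draws an outcome $\mathbf v\in[0,1]^n$ independently from a fixed, unknown distribution with mean $\boldsymbol\nu$. A player who chooses $x$ observes $M_x\mathbf v$, where $M_x$ is a known matrix. The expected reward is $\bar r(x,\boldsymbol\nu)$ for a known function $\bar r$.

Fix an optimal action $x^*$ and let $\Delta_x=\bar r(x^*,\boldsymbol\nu)-\bar r(x,\boldsymbol\nu)$. We call $\Delta_x$ the *cost* of playing $x$. The regret $R(T)$ is the expected total cost of the first $T$ steps. Let $\Delta_{\max}$ be the largest cost and, when some action is suboptimal, let $\Delta_{\min}$ be the smallest positive cost. Put
$$R_{\max}=\max_{x,x'\in\mathcal X,\ \mathbf u\in[0,1]^n}|\bar r(x,\mathbf u)-\bar r(x',\mathbf u)|,$$
so that $\Delta_{\max}\le R_{\max}$. All norms are Euclidean.

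### 3.1. Assumptions

- **Global observer set.** We are given $\sigma=\{x_1,\dots,x_{|\sigma|}\}\subseteq\mathcal X$ such that the stacked matrix $M_\sigma=(M_{x_1};\dots;M_{x_{|\sigma|}})$ has rank $n$.
- **Lipschitz rewards.** For some $L>0$, every $\bar r(x,\cdot)$ is $L$-Lipschitz on $[0,1]^n$. We extend it to $\mathbb R^n$ by first projecting onto the cube, which preserves $L$.

## 4. Learning Algorithm GCB

A *round* of exploration plays each action of $\sigma$ once. Its cost is
$$D=\sum_{x\in\sigma}\Delta_x\le|\sigma|R_{\max}.$$
Applying the pseudoinverse $M_\sigma^+$ to the stacked feedback gives an estimate $\tilde{\mathbf v}$. If the outcomes in the round are $\mathbf v_1,\dots,\mathbf v_{|\sigma|}$, then
$$\tilde{\mathbf v}-\boldsymbol\nu=(M_\sigma^\top M_\sigma)^{-1}\sum_{i=1}^{|\sigma|}M_{x_i}^\top M_{x_i}(\mathbf v_i-\boldsymbol\nu).$$
Following Lin et al., let $\beta_\sigma>0$ be the largest norm of the right side as $\boldsymbol\nu,\mathbf v_1,\dots,\mathbf v_{|\sigma|}$ range over $[0,1]^n$. Thus $\tilde{\mathbf v}-\boldsymbol\nu$ has mean zero and norm at most $\beta_\sigma$.

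Let $\hat{\boldsymbol\nu}_k$ be the average of the first $k$ estimates. Let $\hat x$ and $\hat x^-$ be the best and second best actions under $\hat{\boldsymbol\nu}_k$, with ties broken arbitrarily. The *lead* is
$$g_k=\bar r(\hat x,\hat{\boldsymbol\nu}_k)-\bar r(\hat x^-,\hat{\boldsymbol\nu}_k)\ge0.$$
For a parameter $\kappa\ge4$, define
$$\alpha=24L^2\beta_\sigma^2,\qquad f(t)=\ln(\kappa t),\qquad w(t,k)=\sqrt{\alpha f(t)/k},\qquad h(t)=t^{2/3}f(t).$$

> **Algorithm 1 (GCB).** Play one round. Then repeat the following *decision*, where $t$ is the number of steps played and $k$ is the number of rounds completed.
>
> - If $g_k>w(t,k)$ or $k>h(t)$, play $\hat x$ once (*exploit*).
> - Otherwise, play one more round (*explore*).

The published algorithm is the case $\kappa=|\mathcal X|^2$, for which $f(t)=\ln t+2\ln|\mathcal X|$.

### 4.1. Results on Regret Bound

The following statements hold under the assumptions of Section 3.1, for every $T\ge1$.

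**Theorem 4.1 (Distribution-independent bound).** *For every $\kappa\ge4$, Algorithm 1 satisfies*
$$R(T)\le R_{\max}|\sigma|\big(T^{2/3}f(T)+1\big)+\frac{3L\beta_\sigma}{\sqrt{\ln\kappa}}\,T^{2/3}+\frac{5R_{\max}}{\kappa^3}.$$

**Theorem 4.2 (Distribution-dependent bound).** *If the optimal action is unique, then for every $\kappa\ge4$, Algorithm 1 satisfies*
$$R(T)\le D\left[\frac{96L^2\beta_\sigma^2}{\Delta_{\min}^2}f(T)+1+\frac5{\kappa^3}\right]+\Delta_{\max}\left[\frac5{\kappa^3}+\frac{118L^3\beta_\sigma^3}{\Delta_{\min}^3}\right].$$

These imply Theorems 4.1 and 4.2 of Lin et al. exactly as published.

**Corollary 4.3.** *With $\kappa=|\mathcal X|^2$,*
$$R(T)\le R_{\max}|\sigma|\,T^{2/3}(\ln T+2\ln|\mathcal X|)+\frac83L\beta_\sigma T^{2/3}+R_{\max}\left(|\sigma|+\frac{4e^2}{|\mathcal X|^4}\right).$$
*If the optimal action is unique, then also*
$$R(T)\le D\left[\frac{96L^2\beta_\sigma^2}{\Delta_{\min}^2}(\ln T+2\ln|\mathcal X|)+\frac{4e^2}{|\mathcal X|^4}\ln T+1\right]+\Delta_{\max}\left(\frac{3e^2}{|\mathcal X|^4}+\frac{941L^3\beta_\sigma^3}{\Delta_{\min}^3}\right).$$

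The nonrandom sample size is what secures the constant $8/3$. Bounding the steps above the cap by the threshold $w(t,k)$ would give only $\frac32\sqrt{24}\approx7.35$.

Taking $\kappa=4$ instead removes $|\mathcal X|$ from both theorems. Unlike PEGE2, the resulting algorithm does not need the horizon.

## 5. Crowdsourcing Application

Lin et al. apply GCB to matching $N$ workers with $M\ge N$ tasks. When each observer action reports on a single worker-task pair, their constants are $|\sigma|=NM$, $R_{\max}=N$, $L=\sqrt N$ and $\beta_\sigma=\sqrt{NM}$. Theorem 4.1 with $\kappa=4$ gives
$$R(T)\le N^2M\big(T^{2/3}\ln(4T)+1\big)+2.55\,N\sqrt M\,T^{2/3}+\tfrac5{64}N.$$
The factor $\ln(4T)$ replaces $\ln T+2\ln|\mathcal X|$, which is at least $\ln T+2\ln N!$ here.

## 6. Future Work

Our argument uses the exact best and second best actions only in Lemma A.2. An approximate form of that lemma would be a first step toward problems with only approximate offline solvers. It would also be useful to find an equally short analysis of a modified lead test that tolerates several optimal actions.

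## A. Full Proof of the Regret Bounds

Outcomes are i.i.d. and decisions depend only on the past, so we may draw the outcomes of rounds $1,2,\dots$ in advance. The vectors $\xi_j=(\tilde{\mathbf v}_j-\boldsymbol\nu)/\beta_\sigma$ are then independent, with mean zero and norm at most 1. Set
$$S_k=\sum_{j=1}^k\xi_j,\qquad Q_k=\frac{\|S_k\|^2}{k},\qquad \rho_k=2L\|\hat{\boldsymbol\nu}_k-\boldsymbol\nu\|=2L\beta_\sigma\sqrt{Q_k/k}.$$

**Lemma A.1.** *For every $k\ge1$, $\ \mathbb E\,Q_k\le1$ and $\mathbb E\,e^{Q_k/2}\le\sqrt{ek}$.*

*Proof.* Both claims hold for $k=1$, since $Q_1\le1$. For $k\ge2$, write $S=S_{k-1}$. Then
$$\|S_k\|^2\le\|S\|^2+2\langle S,\xi_k\rangle+1,$$
and taking expectations gives the first claim by induction.

Given $S$, the variable $Y=\langle S,\xi_k\rangle/k$ has mean zero and $|Y|\le c=\|S\|/k$. Bounding $e^y$ by its chord on $[-c,c]$ gives $\mathbb E[e^Y\mid S]\le\cosh c\le e^{c^2/2}$. Hence
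$$\mathbb E\big[e^{Q_k/2}\mid S\big]\le\exp\left(\frac1{2k}+\frac{\|S\|^2}2\Big(\frac1k+\frac1{k^2}\Big)\right)\le\sqrt{\frac k{k-1}}\;e^{Q_{k-1}/2},$$
because $e^{1/k}\le\frac k{k-1}$ and $\frac1k+\frac1{k^2}\le\frac1{k-1}$. The second claim follows by induction. ∎

**Lemma A.2.** *At a decision with counter $k$:*

*(i) if $\hat x$ is suboptimal, then $\Delta_{\hat x}+g_k\le\rho_k$;*

*(ii) if the optimal action is unique, then $\Delta_{\min}\le g_k+\rho_k$.*

*Proof.* Write $\hat r(x)=\bar r(x,\hat{\boldsymbol\nu}_k)$. The Lipschitz assumption gives $|\hat r(x^*)-\hat r(x)-\Delta_x|\le\rho_k$ for every $x$.

In (i), $x^*\ne\hat x$, so $g_k\le\hat r(\hat x)-\hat r(x^*)\le\rho_k-\Delta_{\hat x}$.

In (ii), choose $x\in\{\hat x,\hat x^-\}$ different from $x^*$. Since $\hat r(\hat x)\ge\hat r(x^*)$ and $\hat r(\hat x^-)\le\hat r(x)$, we get $g_k\ge\hat r(x^*)-\hat r(x)\ge\Delta_{\min}-\rho_k$. ∎

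**Bad times.** Call an integer $t\ge1$ *bad* if $\rho_k>w(t,k)$ for some $1\le k\le t$, and *good* otherwise. The inequality $\rho_k>w(t,k)$ is equivalent to $e^{Q_k/2}>(\kappa t)^3$. By Markov's inequality and Lemma A.1,
$$\mathbb E[\text{number of bad times}]\le\sum_{t\ge1}\frac{t\sqrt{et}}{(\kappa t)^3}\le\frac{3\sqrt e}{\kappa^3}<\frac5{\kappa^3}.\tag{1}$$

The counter never exceeds $t$, so $\rho_k\le w(t,k)$ at every decision made at a good time. By Lemma A.2(i), a suboptimal $\hat x$ then has both $\Delta_{\hat x}\le w(t,k)$ and $g_k\le w(t,k)$. Consequently:
$$\text{if a suboptimal }\hat x\text{ is exploited at a good time }t,\text{ then }k>h(t)\text{ and }\Delta_{\hat x}\le w(t,k).\tag{2}$$

The first $T$ steps come from the initial round and from decisions at times $1\le t<T$. Costs are nonnegative, so a round cut off by the horizon may be charged its full cost $D$.

**Proof of Theorem 4.1.** Let $m_t=\lfloor h(t)\rfloor+1$. After the initial round, a round begins at time $s$ only if the counter is at most $h(s)$. Since $h$ is increasing, at most $m_t$ rounds begin before time $t$. There are three kinds of cost.

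- *Exploration* costs at most $Dm_T\le R_{\max}|\sigma|\,(h(T)+1)$.

- *Exploitation with $k\le h(t)$* costs nothing at good times, by (2). Its expected total cost is at most $5R_{\max}/\kappa^3$, by (1).

- *Exploitation with $k>h(t)$* has $k=m_t$, because $h(t)<k\le m_t$. By Lemma A.2(i), the step costs at most $\rho_{m_t}$. The index $m_t$ is not random, so Lemma A.1 and Jensen's inequality bound the expected total cost by
$$\sum_{t=1}^T\mathbb E\,\rho_{m_t}\le\sum_{t=1}^T\frac{2L\beta_\sigma}{\sqrt{m_t}}\le\frac{2L\beta_\sigma}{\sqrt{\ln\kappa}}\sum_{t=1}^Tt^{-1/3}\le\frac{3L\beta_\sigma}{\sqrt{\ln\kappa}}\,T^{2/3}.$$

Adding the three bounds proves the theorem. ∎

**Proof of Theorem 4.2.** The initial round costs $D$. The remaining cost is again of three kinds.

- *Decisions at bad times* cost at most $D+\Delta_{\max}$ each. Their expected total cost is at most $5(D+\Delta_{\max})/\kappa^3$, by (1).

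- *Exploration at a good time* requires $g_k\le w(t,k)$. Lemma A.2(ii) then gives $\Delta_{\min}\le2w(t,k)$, so $1\le k\le4\alpha f(T)/\Delta_{\min}^2$. Each value of $k$ starts at most one round. These rounds therefore cost at most $96DL^2\beta_\sigma^2f(T)/\Delta_{\min}^2$ in total.

- *Exploitation at a good time* has positive cost only if $k>h(t)$ and $\Delta_{\min}\le w(t,k)$, by (2). Then $\Delta_{\min}<\sqrt\alpha\,t^{-1/3}$, so $t<\alpha^{3/2}/\Delta_{\min}^3$. Since $24^{3/2}<118$, these steps cost at most $118\,\Delta_{\max}L^3\beta_\sigma^3/\Delta_{\min}^3$ in total.

Adding these bounds proves the theorem. ∎

**Proof of Corollary 4.3.** Take $\kappa=|\mathcal X|^2\ge4$. Then $3/\sqrt{\ln\kappa}<2.55<8/3$ and $5/\kappa^3<2/|\mathcal X|^4$. The first bound now follows from Theorem 4.1. For $T\ge2$ the second follows from Theorem 4.2, because $2<4e^2\ln2$. For $T=1$ it holds because $R(1)\le D$. ∎
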